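# On the order of joint-agent interactions needed for fast Adversary Robust Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-agent interactions among $q+1$ neighbours allow consensus to survive $q$ malicious agents. We determine how many neighbours must act jointly if consensus is also to be fast. We consider continuous-time cooperative networks of $n$ scalar agents that have unit gain and keep the healthy agents within their initial range. Each update law is a sum of arbitrary terms involving at most $s$ neighbours each, and a faulty agent sends the same value to everybody.

Let $q\to\infty$, with $q/n\to\rho<1/2$ and $n$ subexponential in $q$. There is a sharp threshold at $s/q=\sigma_c(\rho)$, an explicit constant that grows from $\sqrt2$ at $\rho=0$ to $2$ as $\rho\to1/2$. Below it every such protocol is exponentially slow, and we compute the optimal exponent. Above it the disagreement can be halved in time $\log2+o(1)$, which is best possible. An example with exponentially many agents shows that the restriction on $n$ cannot be dropped.

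## 1 Introduction and motivations

Protocols that sort the received values and discard the extreme ones go back to work on approximate agreement [4]. LeBlanc and coworkers developed them into the Adversary Robust Consensus Protocol (ARC-P) and identified the graphs on which such rules succeed [5, 6].

Angeli and Manfredi [1, 2] proposed a more flexible mechanism. In a *joint-agent interaction*, an agent responds to a group of neighbours only if all of them pull in the same direction, and a protocol is assembled from many such terms. In [1] they represent the groups by a Petri Net and prove robust consensus under a condition on its controlled siphons. Byzantine agents are treated in [3].

In this theory, groups of $q+1$ neighbours suffice against $q$ faults, whereas discarding $q$ values from each end of a list requires $2q+1$ values. The convergence results are qualitative, so they do not say what the smaller groups cost. Multi-body interactions have also been studied without adversaries [7], and time has been traded against sample size in randomized opinion dynamics [8]. For robust consensus, however, we know of no earlier bound on the size of the interactions beyond the elementary value $q+1$.

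A small example shows what is at stake. The basic interaction of [1] is

$$f_{J\to j}(x)=\Big(\min_{i\in J}x_i-x_j\Big)^+-\Big(x_j-\max_{i\in J}x_i\Big)^+. \tag{1}$$

The opening example of [1] has five agents, tolerates two faults, and sums (1) over the four triples of neighbours of each agent. An outlier feels all four terms, so the sum must be divided by $4$ to have unit gain. Halving the disagreement then takes time $4\log2$ in the worst case. Now add one larger interaction, with a *negative* weight:

$$\dot x_j=\sum_{J\not\ni j,\ |J|=3}f_{J\to j}(x)-3f_{\{1,\dots,5\}\setminus\{j\}\to j}(x).$$

The right-hand side equals $\operatorname{median}(x)-x_j$. This network has the same Petri Net and unit gain, and it is four times faster.

For large $q$ the gap becomes exponential. We show that, among cooperative unit-gain protocols that keep healthy agents in their initial range, no choice of topology, weights or nonlinearities closes it unless the interactions involve about $\sqrt2\,q$ neighbours or the network is exponentially large. When $n/q\to\infty$, any constant above $\sqrt2$ suffices. We also find the threshold for every fault density below $1/2$. The proofs reduce the design of the fastest protocol to an extremal problem for polynomials in one variable.

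## 2 Problem formulation

Let $\mathcal N=\{1,\dots,n\}$, and let $e_R$ be the indicator vector of $R\subset\mathcal N$. As in [1], a network is a system $\dot x=f(x)$ in which $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz and *cooperative*: $f_j$ is non-decreasing in $x_i$ for $i\ne j$.

Given a set $F$ of faulty agents, the healthy agents $H=\mathcal N\setminus F$ obey $\dot x_H=f_H(x_H,x_F)$, where $x_F(\cdot)$ is any bounded continuous signal. Their disagreement is

$$D(t)=\max_{j\in H}x_j(t)-\min_{j\in H}x_j(t).$$

Throughout, $q\ge1$, $k=q+1$ and $n\ge2q+1$. Logarithms are natural.

**Definition 1.** A network is *$q$-safe* if, for all $F$ with $|F|\le q$, all initial conditions and all inputs, the healthy states remain in the interval spanned by their initial values. Its *halving time* $\tau$ is the infimum of the times $t$ such that $D(t)\le D(0)/2$ for all these choices.

Safety is the invariance property of [1, Lemma 1] and is part of the specification in [6]. It makes $D$ non-increasing. If also $\tau<\infty$, the healthy states lie in nested intervals that shrink to a point. The network then achieves robust consensus in the sense of [1] for every $|F|\le q$.

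Multiplying $f$ by a constant rescales time, so a normalization is needed.

**Definition 2.** A network has *unit gain* if $|f_j(x)|\le\max_i|x_i-x_j|$ for all $j$ and $x$.

**Definition 3.** A network has *order at most $s$* if there are functions $g_{j,J}$ such that

$$f_j(x)=\sum_{J\subset\mathcal N\setminus\{j\},\ |J|\le s}g_{j,J}(x_j,x_J)\qquad\text{for all }j. \tag{2}$$

Nothing is assumed about the individual terms, and an agent may have any number of neighbours. Pairwise protocols have order one. A weighted sum of interactions (1) with $|J|\le s$ has order at most $s$.

For $s\ge k$, let $\tau^*(n,q,s)$ be the infimum of $\tau$ over all $q$-safe, unit-gain networks of $n$ agents with order at most $s$. Our aim is to estimate $\tau^*$.

## 3 Relevant background on polynomials

We need three known tools, and include their short proofs. The first is the symmetrization of Minsky and Papert [9].

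**Lemma 1.** *Let $b$ be a function on the subsets $R$ of an $N$-element set. Suppose it is a sum of terms each depending only on $R\cap J$ for some $|J|\le s$. Then the average of $b$ over $|R|=c$ is a polynomial in $c$ of degree at most $s$.*

**Proof.** The function $b$ is a linear combination of the indicators of $I\subset R$ with $|I|\le s$. Such an indicator has average $\binom c{|I|}/\binom N{|I|}$. ∎

The second tool concerns the *incomplete polynomials* of Lorentz [10]; see also [11, 12]. For $1\le\sigma<\sqrt2$ put

$$E(0,\sigma)=\int_{1/2}^{1/\sigma^2}\sqrt{\frac{1-\sigma^2x}{1-x}}\,\frac{dx}{x}>0.$$

Then $E(0,1)=\log2$. For $\sigma>1$, the substitution $x=(1-v^2)/(\sigma^2-v^2)$ gives

$$E(0,\sigma)=\log\frac{1+v_0}{1-v_0}-\sigma\log\frac{\sigma+v_0}{\sigma-v_0},\qquad v_0=\sqrt{2-\sigma^2}.$$

**Lemma 2.** *Let $k\le s<\sqrt2\,k$. Let $P$ be a polynomial of degree at most $s$, divisible by $x^k$, with $|P|\le1$ on $[0,1]$. Then $|P(1/2)|\le e^{-kE(0,s/k)}$.*

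**Proof.** The case $s=k$ is immediate. For $\sigma=s/k>1$, consider

$$Q(v)=P\Big(\frac{1-v^2}{\sigma^2-v^2}\Big)\Big(\frac{1+v}{1-v}\Big)^k\Big(\frac{\sigma-v}{\sigma+v}\Big)^s.$$

This rational function has no pole in $\operatorname{Re}v\ge0$ or at infinity. On the imaginary axis, $P$ is evaluated in $[0,1]$ and the other two factors have modulus one. The maximum principle gives $|Q(v_0)|\le1$, which is the claim. ∎

The third tool is the usual passage from zeros to potentials. For a measurable $\varphi:[0,1]\to[0,1]$, define the continuous function

$$U(x)=\int_0^1\log|x-t|\,\varphi(t)\,dt.$$

Multisets $Z_n$ of integers in $[0,n]$ *have density $\varphi$* if $\frac1n\sum_{z\in Z_n}\delta_{z/n}$ converges weakly to $\varphi(t)\,dt$. Sets of distinct integers with this property exist: take those $z$ at which $\lfloor n\int_0^{z/n}\varphi\rfloor$ exceeds its value at $z-1$. Adding or removing $o(n)$ points does not change the density.

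**Lemma 3.** *If $Z_n$ has density $\varphi$ and multiplicities at most two, then, uniformly over integers $0\le c\le n$,*

$$\prod_{z\in Z_n,\ z\ne c}\frac{|c-z|}{n}=\exp\big(nU(c/n)+o(n)\big).$$

**Proof.** Take logarithms and divide by $n$. With $\log|x-t|$ replaced by $\log\max\{|x-t|,\delta\}$, uniform convergence follows from weak convergence and equicontinuity. The replacement changes the integral by at most $2\delta$, and the sum by at most $\frac4n\sum_{1\le i\le\delta n}\log(\delta n/i)\le4\delta$. Let $\delta\to0$. ∎

## 4 Main results and proofs

For $0\le\rho<1/2$ and $\sigma>1$, define

$$\sigma_c(\rho)^2=\max_{0\le t\le1}\frac{8t(1-t)(1-\rho t)}{1-2\rho t},\qquad A(\rho,\sigma)=\max_{0\le t\le1}\Big[\rho t+\frac{4t(1-t)(1-\rho t)}{\sigma^2}\Big]. \tag{3}$$

Both functions are continuous, and $A-1/2$ has the sign of $\sigma_c(\rho)-\sigma$. The threshold $\sigma_c$ increases with $\rho$:

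| $\rho$ | $0$ | $1/10$ | $1/4$ | $1/3$ | $2/5$ | $\to1/2$ |
|---|---|---|---|---|---|---|
| $\sigma_c$ | $\sqrt2$ | $1.454$ | $1.535$ | $1.601$ | $1.677$ | $\to2$ |

For $\rho>0$ and $1<\sigma<\sigma_c(\rho)$, put

$$E(\rho,\sigma)=\frac2\rho\int_{1/2}^{A}\operatorname{arsinh}\bigg(\frac{\sigma\rho}{2}\sqrt{\frac{A-x}{x(x-\rho)(1-x)}}\bigg)dx>0. \tag{4}$$

If $\sigma<\sqrt2$ and $\rho\to0$, then $A\to\sigma^{-2}$, and $E(\rho,\sigma)\to E(0,\sigma)$ by bounded convergence.

**Theorem 1.** *Let $q\to\infty$ with $q/n\to\rho\in[0,1/2)$, $\log n=o(q)$ and $s/q\to\sigma\in(1,\infty)$.*

1. *If $\sigma<\sigma_c(\rho)$, then $\tau^*(n,q,s)=\exp\big(qE(\rho,\sigma)+o(q)\big)$.*
2. *If $\sigma>\sigma_c(\rho)$, then $\tau^*(n,q,s)\to\log2$.*

There is also a lower bound for networks of any size.

**Theorem 2.** *For all $n\ge2q+1$ and $k\le s<\sqrt2\,k$,*

$$\tau^*(n,q,s)\ge\frac{e^{kE(0,s/k)}}{16n}.$$

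*In particular, $\tau^*(n,q,q+1)\ge2^{q-3}/n$.*

The slow trajectories behind both theorems contain no faulty agent. The ability to tolerate faults is by itself enough to force them.

We first reduce the problem to one variable. Call a real polynomial $p$ *admissible* if it has degree at most $s$ and

$$0=p(0)=\dots=p(q)\le p(q+1)\le\dots\le p(n-1)\le1.$$

By Newton's interpolation formula, such a polynomial has the form

$$p(c)=\sum_{r=k}^sa_r\binom cr. \tag{5}$$

Let $\Lambda(n,q,s)$ be the supremum of $p(\lceil n/2\rceil)$ over admissible $p$. It is positive, because $\binom ck/\binom{n-1}k$ is admissible.

**Lemma 4.** *Let $n'=n$, or let $n'$ be even with $2q+1\le n'<n$. Then*

$$\max\Big\{\log2,\ \frac1{4n\Lambda(n,q,s)}\Big\}\le\tau^*(n,q,s)\le\frac{\log2}{\Lambda(n',q,s)}.$$

**Proof.** *Upper bound.* Let $p$ be admissible for $(n',q,s)$. Take $V=\mathcal N$ if $n'=n$, and otherwise let $V$ be any set of $n'-1$ agents. Let $N^+(\theta)$ and $N^-(\theta)$ count the agents of $V$ strictly above and strictly below $\theta$. Define

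$$f_j(x)=\int_{x_j}^\infty p(N^+(\theta))\,d\theta-\int_{-\infty}^{x_j}p(N^-(\theta))\,d\theta. \tag{6}$$

All counts that occur here are at most $n'-1$. By (5),

$$f_j(x)=\sum_{r=k}^sa_r\sum_{J\subset V\setminus\{j\},\ |J|=r}f_{J\to j}(x),$$

so $f$ is Lipschitz and has order at most $s$. It is cooperative because $p$ is non-decreasing on the counts. It has unit gain because both integrals lie between $0$ and $\max_i|x_i-x_j|$.

At most $q$ agents lie strictly above a highest healthy agent, so its first integral vanishes and its velocity is non-positive. Hence the healthy maximum is non-increasing. The minimum is treated symmetrically, and the network is $q$-safe.

If $x_i<x_j$, then

$$f_j(x)-f_i(x)=-\int_{x_i}^{x_j}\big[p(N^+(\theta))+p(N^-(\theta))\big]\,d\theta.$$

For almost every $\theta$, one of the two counts is at least $\lceil|V|/2\rceil=\lceil n'/2\rceil$. Every difference of healthy states therefore decays at rate at least $p(\lceil n'/2\rceil)$, whatever the input. This proves the upper bound.

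*The bound $\log2$.* Take any network allowed in the definition of $\tau^*$, and start it at $e_{\{1\}}$ without faults. The trajectory of agent $1$ is a legitimate faulty input for the others, so they stay at $0$. Unit gain then gives $D(t)=x_1(t)\ge e^{-t}$.

*The bound $1/(4n\Lambda)$.* For $u\in[0,1/4]$ and $R\subset\mathcal N\setminus\{j\}$, put

$$b_j^+(u,R)=f_j\big(u\mathbf 1+(1-u)e_R\big),\qquad b_j^-(u,R)=-f_j\big((1-u)(\mathbf 1-e_R)\big).$$

Both are non-decreasing in $R$ by cooperativity, and at most $1$ by unit gain. Both vanish if $|R|\le q$, by safety with $F=R$ and constant inputs. By (2) and Lemma 1, for each $j$ and $u$ their averages over $|R|=c$ are admissible polynomials.

Choose $R\subset\mathcal N$ uniformly among the sets of size $\lceil n/2\rceil$. Let $S=\mathcal N\setminus R$ and

$$\gamma(u)=\sum_{j\in S}b_j^+(u,R)+\sum_{j\in R}b_j^-(u,S).$$

Conditioning on the side that contains $j$ shows that each agent contributes at most $\Lambda$ to the expectation of $\gamma(u)$. We can therefore fix $R$ such that $\int_0^{1/4}\gamma\le n\Lambda/4$.

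Start at $x(0)=e_R$ without faults. All states remain in $[0,1]$. Put

$$u(t)=\max\Big\{\max_{j\in S}x_j(t),\ \max_{j\in R}\big(1-x_j(t)\big)\Big\}.$$

Suppose $u\le1/4$. If the maximum is attained by $j\in S$, then $x\le u\mathbf 1+(1-u)e_R$, with equality in coordinate $j$. Cooperativity gives $\dot x_j\le b_j^+(u,R)$. If it is attained by $j\in R$, then likewise $-\dot x_j\le b_j^-(u,S)$.

Thus $\dot u\le\gamma(u)$ almost everywhere, up to the first time $T$ at which $u=1/4$. For every $\delta>0$, the Cauchy–Schwarz inequality yields

$$T\ge\int_0^{1/4}\frac{du}{\gamma(u)+\delta}\ge\frac1{4(n\Lambda+\delta)}.$$

Before time $T$ we have $D\ge1-2u>1/2$. Let $\delta\to0$. ∎

Formula (6) is a difference of Choquet integrals, and its expansion in minima is their Möbius representation; compare [13].

**Proof of Theorem 2.** For admissible $p$, (5) gives

$$P(x):=\sum_{c=0}^{n-1}\binom{n-1}cp(c)\,x^c(1-x)^{n-1-c}=\sum_{r=k}^sa_r\binom{n-1}rx^r.$$

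So $P$ satisfies the hypotheses of Lemma 2. Since $n\ge3$, a binomial variable with parameters $(n-1,1/2)$ is at least $\lceil n/2\rceil$ with probability at least $1/4$. Hence

$$p(\lceil n/2\rceil)\le4P(1/2)\le4e^{-kE(0,s/k)}.$$

Now apply Lemma 4. ∎

For $\rho>0$ this argument loses information, because it ignores the positions of the zeros $0,\dots,q$. The appropriate framework is the constrained equilibrium problem of Rakhmanov [14] and Dragnev and Saff [15]; see [16] for a related extremal problem on a grid. We construct the required measure directly.

**Lemma 5.** *Let $0<\rho<1/2$ and $\sigma>1$, and suppose $A=A(\rho,\sigma)>\rho$. There exist $B\in(A,1)$ and $\varphi:[0,1]\to[0,1]$ with $\int\varphi=\sigma\rho$ such that:*

- *$\varphi=1$ on $(0,\rho)\cup(B,1)$, $\varphi=0$ on $(\rho,A)$, and $0<\varphi<1$ on $(A,B)$;*
- *its potential $U$ is increasing on $[\rho,A]$, constant on $[A,B]$, and increasing on $[B,1]$;*
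- *if $A>1/2$, then $U(A)-U(1/2)=\rho E(\rho,\sigma)$.*

**Proof.** Put $\kappa=\sigma\rho$. Since $4t(1-t)<\sigma^2$, we have $A<1$. Since $A>\rho$, the maximum defining $A$ is attained at an interior point. Substituting $z=\rho t$ shows that the cubic $\kappa^2(z-A)+4z(z-\rho)(z-1)$ has a double root $C\in(0,\rho)$. The cubic is negative at $A$ and positive at $1$. Hence, for some $B\in(A,1)$,

$$\kappa^2(z-A)+4z(z-\rho)(z-1)=4(z-B)(z-C)^2.$$

Define

$$W(z)=\frac{\kappa}{2(z-C)}\sqrt{\frac{z-A}{z-B}},$$

where the square root is analytic off $[A,B]$ and tends to $1$ at infinity. The factorization gives

$$1-W(z)^2=\frac{z(z-\rho)(z-1)}{(z-B)(z-C)^2}. \tag{7}$$

For $\operatorname{Im}z>0$, the arguments of $z-C$, $z-A$, $z-B$ satisfy $0<\alpha_C<\alpha_A<\alpha_B<\pi$. So $\arg W=-\alpha_C-(\alpha_B-\alpha_A)/2$ lies in $(-\pi,0)$. It follows that

$$G=\log\frac{1+W}{1-W}$$

is analytic in the upper half-plane, with $-\pi<\operatorname{Im}G<0$ and $zG(z)\to\kappa$ at infinity. By the Nevanlinna representation and Stieltjes inversion,

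$$G(z)=\int_{\mathbb R}\frac{\varphi(t)\,dt}{z-t},\qquad\varphi(t)=-\frac1\pi\operatorname{Im}G(t+i0)\in[0,1],\qquad\int\varphi=\kappa.$$

On $(A,B)$ the boundary values of $W$ are imaginary and non-zero, so $0<\varphi<1$ and $\operatorname{Re}G=0$ there. Elsewhere on the real line $W$ is real, and $(1+W)/(1-W)$ has the sign of (7). Apart from finitely many points, that sign is negative exactly on $(0,\rho)\cup(B,1)$. This proves the first assertion and shows that $\varphi$ vanishes outside $[0,1]$.

On each of $(\rho,A)$, $(A,B)$ and $(B,1)$, the function $G$ has continuous boundary values, and

$$U'=\operatorname{Re}G=\log\Big|\frac{1+W}{1-W}\Big|.$$

Since $W>0$ on the first and third intervals, the second assertion follows.

On $(\rho,A)$ we have $W=\tanh(U'/2)$, so

$$\sinh^2\frac{U'(x)}2=\frac{W^2}{1-W^2}=\frac{\kappa^2(A-x)}{4x(x-\rho)(1-x)}.$$

Integrating $U'$ from $1/2$ to $A$ and comparing with (4) gives the third assertion. ∎

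**Proof of Theorem 1.** Write $c_0=\lceil n/2\rceil$. In Steps 1–3 we assume $\rho>0$.

*Step 1: an upper bound on $\Lambda$ for $\sigma<\sigma_c$.* Here $\rho<1/2<A$. Choose a set $Z$ of $s+1$ distinct integers with density $\varphi$, consisting of $0,\dots,q$ and of $s-q$ points in $[An,n-1]$. The exact cardinality can be arranged by changing $o(n)$ points, because $0<\varphi<1$ on $(A,B)$. For large $n$ we have $c_0\notin Z$.

For admissible $p$, Lagrange interpolation gives

$$p(c_0)\le\sum_{z\in Z,\ z\ge An}\ \prod_{z'\in Z\setminus\{z\}}\frac{|c_0-z'|}{|z-z'|}.$$

By Lemma 3, each product equals $\exp\big(nU(1/2)-nU(z/n)+o(n)\big)$, uniformly in $z$. The factor $|c_0-z|/n$ missing from the numerator lies in $[1/n,1]$ and is absorbed in the error term. Since $U(z/n)\ge U(A)$, Lemma 5 gives

$$\Lambda\le\exp\big(-n\rho E(\rho,\sigma)+o(n)\big).$$

*Step 2: a matching polynomial.* Choose a set $Y$ of distinct integers in $(An,Bn)$ with density $\varphi/2$ on $(A,B)$. Put

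$$w(c)=\prod_{z=0}^{q-1}\frac{c-z}n\ \prod_{z\in Y}\Big(\frac{c-z}n\Big)^2\prod_{Bn\le z\le n-1}\frac{z-c}n. \tag{8}$$

Its zeros have density $\varphi$. After deleting $o(n)$ points of $Y$, its degree is at most $s-1$.

On the integers $0\le c\le n-1$, the polynomial $w$ is non-negative. It vanishes for $c<q$ and for $c\ge Bn$, and it is positive for $q\le c<An$. Wherever it is non-zero, Lemma 3 gives $w(c)=\exp(nU(c/n)+o(n))$. In particular, at all these integers,

$$w(c)\le\exp\big(nU(A)+o(n)\big). \tag{9}$$

Summation raises the degree by one, so

$$p(c)=\sum_{i=0}^{c-1}w(i)\Big/\sum_{i=0}^{n-2}w(i) \tag{10}$$

defines an admissible polynomial. At $c=c_0$, keep only the term $w(c_0-1)$ in the numerator, and use (9) in the denominator. This gives

$$\Lambda\ge\exp\big(nU(1/2)-nU(A)+o(n)\big)=\exp\big(-n\rho E(\rho,\sigma)+o(n)\big).$$

Steps 1 and 2, together with Lemma 4, prove part 1 for $\rho>0$.

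*Step 3: $\Lambda\to1$ for $\sigma>\sigma_c$.* Choose $\sigma'\in(\sigma_c,\sigma)$ so close to $\sigma_c$ that $A=A(\rho,\sigma')$ lies in $(\rho,1/2)$. The construction (8) and the bound (9) need only $A>\rho$. Carry them out for $\sigma'$ and $s'=\lfloor\sigma'q\rfloor$, and set

$$\tilde w(c)=w(c)\,(1-c/n)^{s-s'}.$$

This polynomial has degree at most $s-1$, and $(s-s')/n\to\beta:=(\sigma-\sigma')\rho>0$. We have

$$\tilde w(\lceil An\rceil-1)=e^{nU(A)+o(n)}(1-A)^{\beta n},\qquad\tilde w(c)\le e^{nU(A)+o(n)}\,2^{-\beta n}\quad(c_0\le c\le n-1).$$

Since $1-A>1/2$, the integers $c\ge c_0$ carry an exponentially small fraction of $\sum_{c=0}^{n-2}\tilde w(c)$. Formula (10), with $\tilde w$ in place of $w$, therefore gives an admissible polynomial with $p(c_0)\to1$. Lemma 4 proves part 2 for $\rho>0$.

*Step 4: $\rho=0$.* The lower bounds follow from Theorem 2, with $\log n=o(q)$, and from Lemma 4. For the upper bounds, fix a small $\rho'>0$ and apply Lemma 4 with even $n'$ such that $q/n'\to\rho'$. Eventually $n'<n$.

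If $\sigma<\sqrt2$, Step 2 gives $\limsup q^{-1}\log\tau^*\le E(\rho',\sigma)$, and we let $\rho'\to0$. If $\sigma>\sqrt2$, choose $\rho'$ with $\sigma_c(\rho')<\sigma$ and use Step 3. ∎

## 5 An example with exponentially many agents

The $3\times3$ grid of [1] tolerates one fault with two interactions per agent, each involving two neighbours. The next example has the corresponding local structure for every $q$. It shows that the factor $n$ in Theorem 2 is needed, and that the hypothesis $\log n=o(q)$ cannot be dropped from Theorem 1.

**Theorem 3.** *For every $q\ge1$ there is a $q$-safe, unit-gain network with $n=O(q^42^q)$ agents and halving time $O(q^3)$, in which each $f_j$ is a positive combination of $q+1$ interactions (1), with pairwise disjoint groups of $q+1$ agents.*

With Theorem 2, this shows that the infimum of $n\tau$ at order $q+1$ is $2^q$, up to a polynomial factor.

**Proof.** *A family of groups.* We use the random construction of Erdős [17]. Let $V$ be a set of $k^2$ agents, and let $a=\lceil(k^2-q)/2\rceil=(k^2-k)/2+1$. A uniformly random $k$-subset of $V$ lies in a given $a$-subset with probability

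$$\pi_0\ge\Big(\frac{a-k+1}{k^2}\Big)^k=2^{-k}\Big(1-\frac3k+\frac4{k^2}\Big)^k=\Omega(2^{-k}).$$

Let $m=2^h$ be the least power of two with $m\ge k^2/\pi_0$. Then $m=O(k^22^k)$ and $h=O(k)$. Since $2^{k^2}e^{-m\pi_0}<1$, there are $k$-subsets $J_1,\dots,J_m$ such that every $a$-subset of $V$ contains one of them.

*The network.* Take $k$ complete binary trees, each with leaves labelled $J_1,\dots,J_m$. Leaves have level $0$ and roots have level $h$. Place a block of $k$ new agents at every node, so that $n=2k^2m$. Put

$$\varepsilon=1/50,\qquad L=2(h+5),\qquad\eta=\varepsilon/(kL).$$

Agent $j$ obeys $\dot x_j=\alpha\sum_Jf_{J\to j}(x)$, with $k$ groups $J$ that are the same for all agents of a block:

- At a leaf labelled $J_i$, we take $\alpha=1$. The groups form a partition of $V$ into $k$-sets, one of which is $J_i$.
- At any other node, $\alpha=1$. The groups are the two child blocks and $k-2$ disjoint $k$-subsets of $V$.
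- In $V$, we take $\alpha=\eta$. The groups are the $k$ root blocks.

Every group contains a healthy agent. So no term pushes a highest healthy agent up or a lowest one down, and the network is $q$-safe. For the same reason, each term acting on a healthy agent has modulus at most $D$.

We use two inequalities. Write $\operatorname{osc}J=\max_{i\in J}x_i-\min_{i\in J}x_i$.

**(a)** Let healthy agents $i,j$ lie in the same block, or both in $V$, with $x_i\ge x_j$. If $J$ is one of their groups, then
$$\dot x_i-\dot x_j\le-\alpha(x_i-x_j-\operatorname{osc}J).$$
Indeed, (1) is the projection of $x_j$ onto the interval spanned by $x_J$, minus $x_j$. So every group contributes a non-positive amount to $\dot x_i-\dot x_j$, and $J$ contributes at most the stated bound.

**(b)** If all healthy members of the groups of a healthy agent $j$ have state at most $b$, and $x_j\ge b$, then
$$\dot x_j\le-\alpha(x_j-b).$$
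Indeed, all $k$ terms are non-positive, and one of the $k$ disjoint groups has no faulty member. The symmetric statement holds from below.

*Estimates on a time window.* By scaling, assume $D(0)=1$. Let $d(t)$ be the disagreement among the healthy agents of $V$. Fix $t\ge L$. On the window $[t-L,t]$, each of these agents moves by at most $k\eta L=\varepsilon$. For $\theta$ in the window and $-1\le l\le h$, put

$$y_l(\theta)=2^{l+1}e^{-(\theta-t+L)/2}.$$

Then $\dot y_l=-(y_l-y_{l-1})$ for $l\ge0$. Also $y_l(t-L)\ge1$ and $y_l(t)\le e^{-4}<\varepsilon$. We use the following comparison: a function $z$ that starts at most $1$, and satisfies $\dot z\le-(z-y_{l-1})$ whenever $z>y_l$, stays at most $y_l$ on the window.

Let $b$ be the largest healthy state in $V$ at time $t$, plus $\varepsilon$. By (b), the comparison and induction on $l$, every healthy agent of level $l$ stays at most $b+y_l$ on the window. With the symmetric bound, this gives

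$$D(t)\le d(t)+4\varepsilon. \tag{11}$$

At time $t$, at least $a$ healthy agents of $V$ lie in an interval of length $d(t)/2$. They contain some $J_i$, and $\operatorname{osc}J_i\le d(t)/2+2\varepsilon$ throughout the window.

One of the $k$ trees has no faulty agent. Follow the path from its leaf $J_i$ to its root. By (a), the comparison and induction, the block of level $l$ on this path has oscillation at most $d(t)/2+2\varepsilon+y_l$. At time $t$, the root block therefore has oscillation at most $d(t)/2+3\varepsilon$.

*Conclusion.* Applying (a) in $V$ gives $\dot d\le-\eta(d/2-3\varepsilon)$ for almost every $t\ge L$. By (11),

$$D(t)\le10\varepsilon+e^{-\eta(t-L)/2}.$$

This is below $1/2$ at $t=L+3/\eta=O(k^2)$. Dividing the vector field by $k$ gives unit gain and halving time $O(k^3)$. ∎

For sums of terms (1) with $|J|\ge q+1$, exponentially many groups are needed even if speed is ignored. Suppose there are fewer than $2^q$. Erdős's counting argument [17] shows that a uniformly random $R\subset\mathcal N$ splits all of them with positive probability. For such an $R$, the state $e_R$ is an equilibrium.

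## 6 Comparison with ARC-P protocols

In the all-to-all form of ARC-P discussed in [1], every agent moves towards a common trimmed mean. Its halving time is $\log2$. The same time is attained at order $2q+1$ if all agents move towards the median of a fixed set of $2q+1$ agents. Theorem 1 shows that asymptotically the same speed is available at substantially lower order.

The Petri Net does not detect these differences. Let $V=\mathcal N$ and $p(k)>0$ in (6), as is the case in Steps 2 and 3. The minimal joint-agent interactions are then exactly the groups of $q+1$ neighbours. So the fast protocols of Step 3 share their Petri Net with all-to-all ARC-P and with the slow protocol given by $p(c)=\binom ck/\binom{n-1}k$.

It is suggested in [1] that an agent may sort and reduce several subgroups separately, and then add the results with weights. Such designs, with positive weights, do not reach the threshold of Theorem 1. This is a consequence of the following bound.

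**Proposition 1.** *Consider a $q$-safe, unit-gain network of the form (2), with $k\le s\le2q$. Suppose that $\sum_J\sup_{x\in[0,1]^n}|g_{j,J}(x_j,x_J)|\le\Gamma$ for every $j$. Then*

$$\tau\ge\frac1{4n\Gamma}\exp\frac{(2q-s)^2}{2s}.$$

**Proof.** Enlarge every $J$ to size $s$. Let $p$ be one of the averaged polynomials in the lower-bound proof of Lemma 4. For a uniform $c$-subset $R$ of $\mathcal N\setminus\{j\}$, the count $X_c=|R\cap J|$ has a hypergeometric law that does not depend on $J$. Given this count, $R\cap J$ is uniform. Hence $p(c)=\mathbb E\,\omega(X_c)$, where $\omega$ does not depend on $c$ and $|\omega|\le\Gamma$.

For $c\le q$ we have $X_c\le c$ and $\Pr(X_c=c)>0$. So $p(0)=\dots=p(q)=0$ forces $\omega(0)=\dots=\omega(q)=0$, by induction.

For $c\le\lceil n/2\rceil$ we have $\mathbb EX_c=sc/(n-1)\le s/2+1$. Hoeffding's inequality for sampling without replacement [18] states that $\Pr(X_c\ge\mathbb EX_c+r)\le e^{-2r^2/s}$ for $r\ge0$. Therefore

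$$p(c)\le\Gamma\Pr(X_c\ge q+1)\le\Gamma e^{-(2q-s)^2/(2s)}.$$

Use this bound in place of $\Lambda$ in the proof of Lemma 4. ∎

Convex combinations of unit-gain terms have $\Gamma\le1$. For them, when $\log n=o(q)$, the threshold is $s/q=2$ at every fault density.

Between $\sigma_c(\rho)$ and $2$, fast protocols of subexponential size must therefore consist of terms whose total magnitude is exponentially large and which nearly cancel. An implementation need not perform this cancellation, since (6) can be evaluated by sorting the received values. The order measures the structure of the update law, not the amount of communication it uses.

## 7 Conclusions

For safe, cooperative, unit-gain networks of subexponential size, three orders of interaction are critical:

- Order $q+1$ permits robust consensus.
- Order $\sigma_c(\rho)\,q$, with $\sqrt2\le\sigma_c(\rho)<2$, separates exponentially slow protocols from asymptotically optimal ones.
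- Order $2q$ plays the same role when large cancellations are excluded.

With exponentially many agents, order $q+1$ already allows polynomial time.

The lower bounds apply to Byzantine faults as well, since these include broadcast faults. The upper bounds use the assumption that a faulty agent sends one value to all its neighbours. Cooperativity is used in Lemma 4 to control whole trajectories by two-level states. We leave open whether non-cooperative protocols of order below $\sqrt2\,q$ can be fast with polynomially many agents.
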